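# Short Proofs for Reparameterized Variational Rejection Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Rejection Sampling refines a parametric proposal with a smooth accept-reject step governed by a threshold $T$. Jankowiak and Phan (2023) proved two results about it: the ELBO has a pathwise gradient, and the variational gap is below $\frac32 e^T\xi$ once $T<-\log 2\xi$, where $\xi$ is the posterior mean of the importance weight. We prove each result in a few lines, starting from the definitions. The gradient formula follows from the quotient rule and one use of the ordinary reparameterization trick. The gap bound follows by adding the Kullback-Leibler divergence in the opposite direction, which cancels the normalizing constant that the original proof has to estimate. This shorter argument also improves the constant and removes the restriction on $T$, including for hierarchical models.

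## 1 Introduction

Variational Rejection Sampling (VRS; Grover et al., 2018) improves a variational distribution by randomly discarding draws from regions that it overweights. The accepted draws are closer to the posterior, but their density involves an intractable normalizing constant $\mathcal Z_r$.

Jankowiak and Phan (2023) developed the method for continuous latent variables under the name Reparameterized VRS (RVRS). Their theory consists of a pathwise formula for the ELBO gradient (their Prop. 1) and a bound on the variational gap (their Prop. 2). The first proof imports a covariance formula from Grover et al. (2018) and derives a special reparameterization identity under the law of the accepted draws. The second estimates $\mathcal Z_r$ and then linearizes a logarithm, which restricts the range of thresholds.

In this work we show that these steps can be avoided. The gradient calculation is shorter if the law of the accepted draws is left out until its last line. The gap bound is shorter if we bound a larger quantity, the symmetrized divergence, from which $\mathcal Z_r$ cancels.

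Our contributions are as follows:

1. We derive the RVRS gradient directly, without assuming any earlier result about VRS (Prop. 1).
2. We prove the gap bound by a single chain of inequalities, with constant $1$ in place of $\frac32$ and for every threshold (Prop. 2).
3. We show that the same chain gives rates when $\xi=\infty$, and a gap of $o(e^T)$ when $\xi<\infty$ (Cor. 3).

## 2 Problem setting

We fix the data $\mathbf x$ and model parameters $\theta$, and abbreviate the joint density as $p(\mathbf z)\equiv p_\theta(\mathbf x,\mathbf z)$ for $\mathbf z\in\mathbb R^D$. The evidence $p_\theta(\mathbf x)$ is positive and finite, and the posterior is $\pi\equiv p/p_\theta(\mathbf x)$. The proposal density is $q\equiv q_\phi$. The importance weight is $w\equiv p/q$, with $w=\infty$ where $q=0<p$. The symbol $\int$ denotes integration in $\mathbf z$ over $\{q>0\}$. When applied to a function of $\mathbf z$, the gradient $\nabla_\phi$ is taken at fixed $\mathbf z$.

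## 3 Background

### 3.1 The reparameterization trick

Suppose that $\mathbf z\sim q_\phi$ can be generated as $\mathbf z_\phi(\boldsymbol\epsilon)$, where the law of $\boldsymbol\epsilon$ does not involve $\phi$. Differentiating $\int hq_\phi=\mathbb E[h(\mathbf z_\phi(\boldsymbol\epsilon))]$ with the test function $h$ held fixed gives

$$
\int h\,\nabla_\phi q=\mathbb E_q\Big[\frac{\partial h}{\partial\mathbf z}\cdot\nabla_\phi\mathbf z\Big]. \tag{1}
$$

More generally, $q$ is called reparameterizable if it has a velocity field $\nabla_\phi\mathbf z$ satisfying Eqn. 1 for sufficiently regular $h$ (Jankowiak and Obermeyer, 2018). Eqn. 1 is an identity at a single value of $\phi$, so $h$ may be chosen in terms of that value.

### 3.2 Variational Rejection Sampling

Given $T\in\mathbb R$, VRS accepts a draw from $q$ with probability $a\equiv\sigma(\log w+T)$, where $\sigma$ is the logistic function. The accepted draws have density $r$, where

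$$
a=\frac{e^Tp}{q+e^Tp},\qquad \gamma\equiv qa,\qquad \mathcal Z_r\equiv\int\gamma,\qquad r\equiv\frac{\gamma}{\mathcal Z_r}. \tag{2}
$$

The supports of $p$ and $q$ are assumed to overlap, so that $\mathcal Z_r>0$. Following Jankowiak and Phan (2023), we write

$$
\mathcal A\equiv\log\frac{p}{qa}=\log(1+e^Tw)-T,\qquad \overline{\mathcal A}\equiv\mathcal A-\mathbb E_r[\mathcal A]. \tag{3}
$$

The second expression for $\mathcal A$ serves as its definition where $p=0$. With this notation,

$$
\gamma=p\,e^{-\mathcal A},\qquad \mathrm{ELBO}\equiv\mathbb E_r\Big[\log\frac pr\Big]=\frac1{\mathcal Z_r}\int\gamma\mathcal A+\log\mathcal Z_r. \tag{4}
$$

The variational gap is $\Delta\equiv\log p_\theta(\mathbf x)-\mathrm{ELBO}=\mathrm{KL}(r\,\|\,\pi)$.

### 3.3 Hierarchical models

Consider a model with a global latent variable $\mathbf z_G$, local latent variables $\mathbf z_1,\dots,\mathbf z_N$, and joint density

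$$
p_\theta(\mathbf z_G)\prod_{n=1}^Np_n,\qquad p_n\equiv p_\theta(\mathbf x_n|\mathbf z_n,\mathbf z_G)\,p_\theta(\mathbf z_n|\mathbf z_G).
$$

Semi-RVRS uses the variational distribution $q_G(\mathbf z_G)\prod_nr_n(\mathbf z_n|\mathbf z_G)$. Here $q_G$ is parametric. For each $\mathbf z_G$, the density $r_n$ is given by Eqn. 2 with target $p_n$, proposal $q_n$ and threshold $T_n$. The gap $\Delta$ is again the KL divergence from the variational distribution to the posterior. Writing $\pi_n\equiv p_\theta(\mathbf z_n|\mathbf z_G,\mathbf x_n)$, we define

$$
\Delta_G\equiv\mathrm{KL}\big(q_G\,\|\,p_\theta(\mathbf z_G|\mathbf x_{1:N})\big),\qquad
\xi_n\equiv\mathbb E_{q_G}\mathbb E_{\pi_n}[p_n/q_n].
$$

## 4 The reparameterized gradient

The gradient formula presupposes that $p$ and $q$ are differentiable and that derivatives can be exchanged with integrals. Specifically, we take it that

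**(R)** the integrals $\int\gamma$ and $\int\gamma\mathcal A$ can be differentiated under the integral sign, and Eqn. 1 applies to $h=a^2\overline{\mathcal A}$.

The original derivation makes the same exchanges tacitly. The first underlies the covariance formula that it quotes, and it applies Eqn. 1 to a constant multiple of the same $h$. In Sec. A.3 we verify (R) for Normal proposals under a growth condition and show that it cannot simply be omitted.

**Proposition 1** (Jankowiak and Phan, 2023, Prop. 1). *For a reparameterizable proposal, under (R),*

$$
\nabla_\phi\mathrm{ELBO}=\mathbb E_r\Big[\Big(2\overline{\mathcal A}\,\frac{\partial a}{\partial\mathbf z}+a\,\frac{\partial\mathcal A}{\partial\mathbf z}\Big)\cdot\nabla_\phi\mathbf z\Big]. \tag{5}
$$

See Sec. A.1 for the proof. In Sec. A.2 we recover the usual pathwise gradient in the limit $a\to1$.

The proof explains the form of Eqn. 5. The ELBO responds to a change in $\gamma$ with weight $\overline{\mathcal A}/\mathcal Z_r$, and $\gamma$ responds to a change in $q$ with weight $a^2$. The ELBO therefore has the same gradient as the expectation under $q$ of the frozen function $a^2\overline{\mathcal A}/\mathcal Z_r$. The two terms in Eqn. 5, including the factor $2$, are the product rule for this function.

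## 5 Convergence analysis

How fast does the gap close as $T\to-\infty$? By Eqns. 3 and 4, $r$ is proportional to $\pi/(1+e^Tw)$. The logarithm of the unknown proportionality constant enters $\mathrm{KL}(r\|\pi)$ and $\mathrm{KL}(\pi\|r)$ with opposite signs. We therefore bound their sum

$$
J\equiv\mathrm{KL}(r\,\|\,\pi)+\mathrm{KL}(\pi\,\|\,r)\ \ge\ \Delta .
$$

**Proposition 2.** **(A)** *If $\xi\equiv\mathbb E_\pi[w]$ is finite, then for every $T\in\mathbb R$*

$$
\Delta\le J<e^T\xi .
$$

**(B)** *In the setting of Sec. 3.3, if $\Delta_G$ and all $\xi_n$ are finite, then for all $T_1,\dots,T_N\in\mathbb R$*

$$
\Delta<\Delta_G+\sum_{n=1}^Ne^{T_n}\xi_n .
$$

See Sec. B for the proof, which uses no differentiability.

Prop. 2 contains both parts of Prop. 2 of Jankowiak and Phan (2023). Their part (A) is $\Delta<\frac32e^T\xi$ for $T<-\log2\xi$. Their part (B), as spelled out in their appendix, is $\Delta<\Delta_G+\frac32e^T\sum_n\xi_n$ for a common threshold $T<-\log(2\max_n\xi_n)$.

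Having no restriction on $T$ is what makes (B) an immediate consequence of (A). To apply the restricted bound conditionally on $\mathbf z_G$, one would need $2e^T\mathbb E_{\pi_n}[p_n/q_n]<1$ for almost every $\mathbf z_G$. A condition on the average $\xi_n$ does not ensure this.

Small changes to the proof give two refinements. Neither is needed for Prop. 2.

**Corollary 3.** **(A)** *If $\mathbb E_\pi[w^s]<\infty$ for some $s\in(0,1]$, then $J\le s^{-1}e^{sT}\,\mathbb E_\pi[w^s]$ for every $T$.* **(B)** *If $\xi<\infty$, then $J\le e^{T-1}\xi$ for every $T$, and $J=o(e^T)$ as $T\to-\infty$.*

See Sec. C for the proof. Part (A) covers proposals that are too narrow for $\xi$ to be finite. For example, if $\pi=\mathcal N(0,1)$ and $q=\mathcal N(0,v)$, then $\mathbb E_\pi[w^s]$ is finite exactly when $v>s/(1+s)$. Thus $\xi<\infty$ requires $v>\frac12$, whereas every $v>0$ is covered by some $s$.

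## 6 Related Work

The gradient formula and the $O(e^T\xi)$ gap bound are due to Jankowiak and Phan (2023), whose proofs are the only earlier ones we know. Grover et al. (2018) introduced VRS, derived its score function gradient, and showed that the gap is monotone in $T$. Our intermediate Eqn. 6 is equivalent to their covariance formula for $\phi$. We derive it afresh in a form to which Eqn. 1 applies directly. Xu et al. (2026) extend VRS to implicit proposals, use the closed form of $\mathcal A$ in Eqn. 3, and also prove monotonicity. Block and Polyanskiy (2023) and Verine et al. (2023) give error bounds for approximate rejection samplers with other acceptance rules.

Both of our tools are familiar from other settings. Writing a gradient through the spatial derivative of a frozen function underlies the estimators of Roeder et al. (2017) and Tucker et al. (2019), and Yi and Liu (2023) connect such estimators to the first variation of the objective. The cancellation of normalizing constants in the symmetrized KL divergence is the basis of inference diagnostics by Grosse et al. (2016), Cusumano-Towner and Mansinghka (2016), and Domke (2021). Our contribution is to apply this cancellation to VRS, where what remains is a nonnegative function bounded by $e^Tw$.

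## 7 Discussion

Each proof uses one property of the logistic acceptance rule. Prop. 1 uses $\partial\gamma/\partial q=a^2$, and for another rule one substitutes the corresponding derivative in Eqn. 6. For instance, the safeguarded rule $\epsilon+(1-\epsilon)a$ used in the experiments of Jankowiak and Phan (2023) replaces $a^2$ by $\epsilon+(1-\epsilon)a^2$, with $\mathcal A=\log(p/\gamma)$ computed from the new $\gamma$. Prop. 2 uses $r\propto\pi e^{-V}$ with $V\ge0$, and its proof gives $J\le\mathbb E_\pi[V]$ for any variational family of this form. Both arguments may therefore be useful in designing other acceptance rules.

## References

A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658, 2023.

M. F. Cusumano-Towner and V. K. Mansinghka. Quantifying the probable approximation error of probabilistic inference programs. arXiv:1606.00068, 2016.

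J. Domke. An easy to interpret diagnostic for approximate inference: Symmetric divergence over simulations. arXiv:2103.01030, 2021.

R. B. Grosse, S. Ancha, and D. M. Roy. Measuring the reliability of MCMC inference with bidirectional Monte Carlo. *NeurIPS*, 2016.

A. Grover, R. Gummadi, M. Lázaro-Gredilla, D. Schuurmans, and S. Ermon. Variational rejection sampling. *AISTATS*, PMLR 84:823–832, 2018.

M. Jankowiak and F. Obermeyer. Pathwise derivatives beyond the reparameterization trick. arXiv:1806.01851, 2018.

M. Jankowiak and D. Phan. Reparameterized variational rejection sampling. arXiv:2309.14612, 2023. Also *AISTATS*, PMLR 238:739–747, 2024. Our references are to the arXiv version.

G. Roeder, Y. Wu, and D. Duvenaud. Sticking the landing: Simple, lower-variance gradient estimators for variational inference. *NeurIPS*, 2017.

G. Tucker, D. Lawson, S. Gu, and C. J. Maddison. Doubly reparameterized gradient estimators for Monte Carlo objectives. *ICLR*, 2019.

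A. Verine, M. S. Pydi, B. Negrevergne, and Y. Chevaleyre. Optimal budgeted rejection sampling for generative models. arXiv:2311.00460, 2023.

J. Xu, S. Li, W. Chen, J. Li, Z. Lin, D. Zeng, X. Ding, J. Paisley, and Q. Zhao. Implicit variational rejection sampling. arXiv:2606.14235, 2026.

M. Yi and S. Liu. Bridging the gap between variational inference and Wasserstein gradient flows. arXiv:2310.20090, 2023.

## A Proof of Proposition 1

### A.1 The gradient formula

Differentiating $\gamma=e^Tpq/(q+e^Tp)$ gives $\nabla_\phi\gamma=a^2\nabla_\phi q$. Differentiating $\gamma=pe^{-\mathcal A}$ gives $\gamma\nabla_\phi\mathcal A=-\nabla_\phi\gamma$. The quotient rule applied to Eqn. 4 therefore yields

$$
\mathcal Z_r\nabla_\phi\mathrm{ELBO}
=\int(\mathcal A-1)\nabla_\phi\gamma-\mathbb E_r[\mathcal A]\int\nabla_\phi\gamma+\int\nabla_\phi\gamma
=\int a^2\,\overline{\mathcal A}\;\nabla_\phi q. \tag{6}
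$$

By Eqn. 1 with $h=a^2\overline{\mathcal A}$, the right side equals

$$
\mathbb E_q\Big[a\Big(2\overline{\mathcal A}\,\frac{\partial a}{\partial\mathbf z}+a\,\frac{\partial\mathcal A}{\partial\mathbf z}\Big)\cdot\nabla_\phi\mathbf z\Big].
$$

Dividing by $\mathcal Z_r$ and using $qa/\mathcal Z_r=r$ gives Eqn. 5. ∎

### A.2 The limit of no rejections

Let $p>0$ on $\{q>0\}$, and let $g\equiv\frac{\partial\log w}{\partial\mathbf z}\cdot\nabla_\phi\mathbf z$ be the usual pathwise estimator for the ELBO of $q$. Since

$$
\frac{\partial a}{\partial\mathbf z}=a(1-a)\frac{\partial\log w}{\partial\mathbf z},\qquad
\frac{\partial\mathcal A}{\partial\mathbf z}=a\,\frac{\partial\log w}{\partial\mathbf z}, \tag{7}
$$

the integrand in Eqn. 5 is $\big(2a(1-a)\overline{\mathcal A}+a^2\big)g$.

As $T\to\infty$ we have $a\uparrow1$ and $\mathcal Z_r\uparrow1$, so $r\to q$. For $T\ge0$ we also have $|\mathcal A|\le|\log w|+\log2$. If the ELBO of $q$ is finite, it follows that $\mathbb E_r[\mathcal A]$ stays bounded and the integrand tends to $g$ pointwise. If in addition $\mathbb E_q[(1+|\log w|)\,|g|]<\infty$, dominated convergence shows that the right side of Eqn. 5 tends to $\mathbb E_q[g]$.

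### A.3 Regularity

Let $q=\mathcal N(\mu,LL^\top)$ with $\phi=(\mu,L)$ and $L$ invertible. Suppose that $\log p$ is continuously differentiable and that its gradient grows at most polynomially.

For $\phi$ in a small ball, $q$ is bounded by a fixed multiple of a Normal density. On the same ball, $\log w$, $\partial\log w/\partial\mathbf z$, $\nabla_\phi\log q$ and $\nabla_\phi\mathbf z$ are bounded in norm by a fixed polynomial in $|\mathbf z|$. Moreover $0\le a\le1$ and $|\mathcal A|\le|\log w|+|T|+\log2$. Hence $\gamma$, $\gamma\mathcal A$ and their $\phi$-gradients have a common integrable bound. By Eqn. 7, $h=a^2\overline{\mathcal A}$ and $\partial h/\partial\mathbf z$ grow at most polynomially. Dominated convergence now gives both parts of (R).

Some condition of this kind is needed in any proof. If $p$ is uniform on $(0,1)$ and $q$ is uniform on $(0,\phi)$ with $\phi<1$, then $r=q$ and $\mathrm{ELBO}=\log\phi$, while the right side of Eqn. 5 vanishes.

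## B Proof of Proposition 2

### B.1 General models

Let $V\equiv\log(1+e^Tw)$. Since $\xi<\infty$, we have $q>0$ and $0<V<e^Tw$ almost surely under $\pi$. By Eqns. 3 and 4, $r=C\pi e^{-V}$ for a constant $C>0$. In particular $V$ is integrable under $\pi$, and hence under $r\le C\pi$. The constant in $\log(\pi/r)=V-\log C$ cancels from $J$, so

$$
\Delta\ \le\ J\ =\ \mathbb E_\pi[V]-\mathbb E_r[V]\ \le\ \mathbb E_\pi[V]\ <\ e^T\xi. \tag{8}
$$

This proves (A). ∎

### B.2 Hierarchical models

Given $\mathbf z_G$, both the variational distribution and the posterior factorize over $n$. The logarithm of their ratio is thus a sum of one global and $N$ local terms, and taking its expectation gives

$$
\Delta=\Delta_G+\sum_{n=1}^N\mathbb E_{q_G}\big[\mathrm{KL}(r_n\,\|\,\pi_n)\big].
$$

Since $\xi_n<\infty$, the quantity $\mathbb E_{\pi_n}[p_n/q_n]$ is finite for $q_G$-almost every $\mathbf z_G$. For each such $\mathbf z_G$, part (A) gives $\mathrm{KL}(r_n\|\pi_n)<e^{T_n}\mathbb E_{\pi_n}[p_n/q_n]$. Averaging over $q_G$ and summing over $n$ proves (B). ∎

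## C Proof of Corollary 3

For $u\ge0$ and $s\in(0,1]$ we have $(1+u)^s\le1+u^s$, and so $s\log(1+u)\le u^s$. Thus $V\le s^{-1}e^{sT}w^s$. Repeating Sec. B.1 with this bound in place of $V<e^Tw$ proves (A).

For (B) we keep the term $\mathbb E_r[V]$ in Eqn. 8. Since $C=1/\mathbb E_\pi[e^{-V}]\ge1$, we have $\mathbb E_r[V]\ge\mathbb E_\pi[Ve^{-V}]$. Using $1-e^{-V}=e^Tw\,e^{-V}$, we obtain

$$
J\le\mathbb E_\pi\big[V(1-e^{-V})\big]=e^T\,\mathbb E_\pi\big[w\,Ve^{-V}\big].
$$

The factor $Ve^{-V}$ is at most $1/e$, which gives $J\le e^{T-1}\xi$. It also tends to $0$ pointwise as $T\to-\infty$, so dominated convergence gives $J=o(e^T)$. ∎
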